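# Limits of dimension-free estimation in sparse factor regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential scaled sparse factor regression (SESS) estimates the $s$-sparse left singular vectors of a regression with $n$ observations, $p$ predictors and $q$ responses. Under a sign-restricted cone invertibility condition, it comes with an error bound of order $\sqrt s\,(n^{-1/2}+q^{-1/2})$ that does not involve $p$. We determine how far this bound can be improved, for strong, separated factors and Gaussian noise with a well-conditioned covariance. We first prove that the design condition, even at a single support, forces $s\log(ep/n)=O(n)$ unless $s$ is bounded. We then introduce a weaker condition that does allow arbitrary $p$. Over designs satisfying it, the minimax error at confidence $1-e^{-t}$ has the order of
$$
\frac{s^{1/4}}{\sqrt q}\,\min\Big\{1,\frac{\sqrt s\log p+t}{n}\Big\}^{1/2},
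$$
truncated at one. This holds when $s$ and $q$ exceed a constant, $s\le n/2$, $p\ge s^2$, $1\le t\le n$ and $q(\sqrt s\log p+t)\ge n$. The error therefore stops growing at $\log p\asymp n/\sqrt s$, at the level $s^{1/4}/\sqrt q$. The same level is optimal under the original condition at the original confidence $1-e^{-n/2}$. The upper bounds are attained by a Lasso procedure that does not know $s$.

## 1 Introduction

Regressions with many responses and many predictors are often summarized by a few latent factors, each built from a small set of predictors. The coefficient matrix is then sparse and of low rank. Its left singular vectors tell which predictors form each factor, so their estimation accuracy is of direct interest.

Methods for this model fall into two groups. Some estimate the coefficient matrix as a whole (Bunea et al., 2012; Ma et al., 2020), and others recover it one layer at a time (Mishra et al., 2017). The SESS method of Zheng, Li, Wu and Wang (2020) belongs to the second group. It extracts the factors from the responses alone and then regresses each factor on the predictors by the Lasso. Their Theorem 1 gives, with probability at least $1-e^{-n/2}$,
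$$
\|\widehat u_k-u_k^*\|_2\le C\sqrt s\,\big(n^{-1/2}+q^{-1/2}\big). \tag{1}
$$
The usual $\log p$ is absent. The authors regard $\sqrt s$ as the cost of estimating the nonzero entries, and conclude that $p$ may be arbitrarily large as long as the sign-restricted cone invertibility condition of Ye and Zhang (2010) holds at the true supports.

Existing lower bounds do not tell whether (1) is sharp. The standard rates for sparse regression (Ye and Zhang, 2010; Raskutti et al., 2011) are worst cases over all supports. So are the results of Verzelen (2012), who showed that estimation deteriorates drastically when $s\log(p/s)$ is much larger than $n$. The classical restrictions on $p$ in sparse recovery (Garnaev and Gluskin, 1984; Foucart et al., 2010) also concern all supports at once. A condition imposed only at the true support appears to escape all of these results.

This article makes three contributions. First, we show that the condition behind (1) does not escape them. At any one support of size $s$ it constrains every null vector of the design, and it forces $s\log(ep/n)=O(n)$ unless $s$ is bounded. Second, we isolate the weaker condition that the proof of (1) actually needs, which allows arbitrary $p$, and prove a minimax lower bound under it. For a range of sparsity levels, the bound keeps growing past the usual boundary $\log p\asymp n/s$ and levels off at $\log p\asymp n/\sqrt s$. Third, we attain this bound, unless $q$ is small, by means of an oracle inequality for the Lasso that holds at every penalty level. In particular, (1) can be improved to $Cs^{1/4}/\sqrt q$ under its own assumptions, and no estimator can improve this order while it is below one.

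Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Supplementary Material.

## 2 Sparse factor regression with balanced penalties

### 2.1 Model setting

We observe
$$
Y=XC^*+E,\qquad C^*=\sum_{k=1}^{r}u_k^*v_k^{*T},\quad r\ge1 .
$$
The design $X\in\mathbb R^{n\times p}$ is fixed, its columns have length $\sqrt n$, and $P=X^TX/n$. The rows of $E\in\mathbb R^{n\times q}$ are independent $N(0,\Sigma)$. The factors $Z_k=Xu_k^*$ are orthogonal with length $\sqrt n$, and the loadings $v_k^*$ are orthogonal. Write
$$
\lambda_k=\|v_k^*\|_2^2/q,\qquad S_k=\operatorname{supp}(u_k^*),\qquad s=\max_k|S_k| .
$$
Since $u_k^*$ is defined up to sign, we use the loss $\ell(u,u')=\min\{\|u-u'\|_2,\|u+u'\|_2\}$. For a matrix, $\|\cdot\|_2$ is the operator norm.

### 2.2 Estimation by balancing the penalty

We keep the first step of SESS. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $YY^T/(nq)$, with eigenvectors $\widehat Z_k$ of length $\sqrt n$. Put
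$$
\widehat r=\#\{j:\widehat\lambda_j\ge\widehat\lambda_1\min(n,q)^{-1/2}\},\qquad
\widehat\sigma_k^2=\frac1{q\widehat\lambda_k}\sum_{j>\widehat r}\widehat\lambda_j .
$$
For $\omega>0$, let $\widehat u_k(\omega)$ be any minimizer of $\|\widehat Z_k-Xu\|_2^2/(2n)+\omega\|u\|_1$.

The bound (1) is proved for a deterministic penalty, whereas SESS is implemented with the scaled Lasso (Sun and Zhang, 2012) and a parameter $\omega_0$ of constant order. We do not use that choice. By the optimality conditions, zero solves the scaled Lasso whenever $\omega_0\ge\|X^T\widehat Z_k\|_\infty/n$, and this threshold never exceeds one.

Instead we use the method of Lepski (1991), which Chichignoud et al. (2016) applied to the Lasso in the maximum norm. Given $t\in[1,n]$ and a constant $A$, define the nonincreasing function
$$
D_k(\omega)=\frac{A\widehat\sigma_k^2}{\omega}\times
\begin{cases}1,&\omega<A\widehat\sigma_k\sqrt{(\log p)/n},\\
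\min\{1,\,t/n+1/q\},&\text{otherwise.}\end{cases}
$$

**Algorithm 1.** For $k=1,\dots,\widehat r$:

1. Compute $\widehat u_k(\omega)$ on the grid $\Omega_k=\{2^{-i}A\widehat\sigma_k:0\le i\le\lceil\log_2n\rceil\}$.
2. Let $\widehat\omega_k$ be the largest $\omega\in\Omega_k$ such that $\|\widehat u_k(\omega)-\widehat u_k(\omega')\|_2\le4D_k(\omega')$ for all smaller $\omega'\in\Omega_k$.
3. Output $\widehat u_k=\widehat u_k(\widehat\omega_k)$.

The algorithm needs one eigendecomposition and $O(\log n)$ Lasso fits per layer.

## 3 Theoretical properties

We begin with the four conditions of Zheng et al. (2020). For a nonempty set $S$, the sign-restricted cone and its invertibility factors are
$$
\mathcal G(\xi,S)=\{h\ne0:\ \|h_{S^c}\|_1\le\xi\|h_S\|_1,\ \ h_j(Ph)_j\le0\text{ for }j\notin S\},
$$
$$
F_m(\xi,S)=\inf_{h\in\mathcal G(\xi,S)}|S|^{1/m}\|Ph\|_\infty/\|h\|_m .
$$
All constants in the conditions are positive, and $\xi>1$.

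**Condition 1.** $\lambda_k-\lambda_{k+1}\ge d_\lambda$ for $k\le r$, where $\lambda_{r+1}=0$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[\gamma_l,\gamma_u]$.

**Condition 3.** $\|u_k^*\|_2\le U$ and $\lambda_k\le V^2$ for $k\le r$.

**Condition 4.** $F_m(\xi,S_k)\ge F$ for $m=1,2$ and $k\le r$.

Zheng et al. also assume $u_k^*\perp\operatorname{Ker}(P)$ for identifiability. Their proofs do not use this and we do not impose it, but Theorem 3(b) below satisfies it.

Condition 4 refers only to the true supports and to vectors with restricted signs. It is regarded as weaker than the restricted eigenvalue condition of Bickel et al. (2009). Nevertheless it controls the entire design.

**Theorem 1 (Cone invertibility bounds the dimension).** *Let $1<m\le\infty$ and $\xi\ge1$. Suppose that $F_m(\xi,S)>0$ for one set $S$ of size $s\ge1$. Then*
$$
\|g\|_m\le\frac{2\,s^{1/m-1}}{F_m(\xi,S)}\,\|g\|_1\qquad\text{for every }g\in\operatorname{Ker}(X). \tag{2}
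$$
*Consequently, if $p>n$, then for a constant $C_m$ depending only on $m$,*
$$
F_m(\xi,S)\le C_m\Big[\frac1s\max\Big\{1,\frac n{\log(ep/n)}\Big\}\Big]^{1-1/m}. \tag{3}
$$

Under Condition 4, therefore, either $s=O(1)$ or $s\log(ep/n)=O(n)$. The constant in (1) is proportional to $1/F_2(\xi,S_k)$, and this is where the dependence on $p$ lies. The restriction has the right order, since random sign designs satisfy Condition 4 when $s\log(ep/s)$ is a small multiple of $n$ (Baraniuk et al., 2008; Ye and Zhang, 2010).

Inequality (2) has two further consequences. Condition 4 implies the null space property for every set of fewer than $F^2s/16$ predictors, so basis pursuit recovers all vectors of that sparsity. Also, one duplicated column anywhere in $X$ forces $F_2(\xi,S)\le\sqrt{8/s}$.

To allow arbitrary $p$, we use the fact that Lasso errors satisfy the sign restriction with a margin. Define
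$$
\mathcal H(\xi,S)=\{h:\ \|Ph\|_\infty\le1,\ \ h_j(Ph)_j\le-|h_j|/\xi\text{ for }j\notin S\},\qquad
H_m(\xi,S)=\frac{|S|^{1/m}}{\sup_{h\in\mathcal H(\xi,S)}\|h\|_m}.
$$

**Condition 5.** $H_m(\xi,S_k)\ge F$ for $m=1,2$ and $k\le r$.

**Proposition 1 (Comparison of conditions).**

*(a) $H_m(\xi,S)\ge F_m(\xi,S)$. Thus Condition 4 implies Condition 5.*

*(b) Suppose that $P_{SS}$ is invertible and $\max_{j\notin S}\|P_{SS}^{-1}P_{Sj}\|_1<1/\xi$. Then every $h\in\mathcal H(\xi,S)$ is supported on $S$, and $H_1(\xi,S)\ge H_2(\xi,S)\ge\lambda_{\min}(P_{SS})$.*

The hypothesis of (b) is the uniform irrepresentable condition (Zhao and Yu, 2006; van de Geer and Bühlmann, 2009). It places no limit on $p$. The next result is the source of the exponent $1/4$.

**Proposition 2 (Oracle inequality at every penalty level).** *Let $y=Xu+e_1+e_2$ with $\operatorname{supp}(u)\subset S$. Let $1\le m\le\infty$, $H_m(\xi,S)>0$ and $\theta=(\xi-1)/(\xi+1)$. If $\omega>0$ and $\|X^Te_1\|_\infty/n\le\theta\omega/2$, then every minimizer $\widehat u$ of $\|y-X\widehat u\|_2^2/(2n)+\omega\|\widehat u\|_1$ satisfies*
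$$
\|\widehat u-u\|_m\le\frac{2\omega|S|^{1/m}}{H_m(\xi,S)}+\frac{\|e_2\|_2^2}{2\theta n\omega}. \tag{4}
$$

The case $e_2=0$ is essentially the bound of Ye and Zhang (2010). Taking $e_1=0$ removes every restriction on $\omega$. Suppose the noise is known only to have length at most $\epsilon\sqrt n$. The usual argument needs $\omega\gtrsim\epsilon$ and gives an $\ell_2$ error of order $\sqrt s\,\epsilon$. Bounds based on a single dual certificate carry the same factor (Foucart and Rauhut, 2013, Section 4.4). In (4), the choice $\omega=s^{-1/4}\epsilon$ gives $s^{1/4}\epsilon$. For prediction loss, small penalties were studied by Bellec (2018), and comparison with a noiseless Lasso was used by van de Geer (2018). Our comparison problem is tilted in the direction of the estimation error.

**Proposition 3 (Accuracy of latent factors).** *Assume Conditions 1–3. There are constants $K\ge1$ and $N_0$, depending only on $d_\lambda,V,\gamma_l,\gamma_u$, such that the following holds for $n,q\ge N_0$, $p\ge2$ and $1\le t\le n$. Choose signs so that $\widehat Z_k^TZ_k\ge0$. With probability at least $1-e^{-t}$, we have $\widehat r=r$ and, for every $k\le r$,*
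$$
K^{-1}\le q\widehat\sigma_k^2\le K,\qquad \|\widehat Z_k-Z_k\|_2^2/n\le K/q,
$$
*and $\widehat Z_k-Z_k=e_1+e_2$ for vectors satisfying*
$$
\frac{\|X^Te_1\|_\infty}n\le K\sqrt{\frac{\log p}{nq}},\qquad
\frac{\|e_2\|_2^2}n\le\frac Kq\Big(\frac tn+\frac1q\Big).
$$

This removes the term $n^{-1/2}$ from Proposition 1 of Zheng et al. (2020). The proof uses two known devices, centering the Gram matrix (Cai and Zhang, 2018) and rotation invariance of sample eigenvectors (Paul, 2007).

We now state the main bounds in terms of
$$
R=\frac{s^{1/4}}{\sqrt q}\,\min\Big\{1,\frac{\sqrt s\log p+t}{n}\Big\}^{1/2}.
$$

**Theorem 2 (Upper bound).** *Assume Conditions 1–3 and 5. Let $n,q\ge N_0$, $p\ge2$, $1\le t\le n$ and $A\ge2K^2/\theta$. With probability at least $1-e^{-t}$, Algorithm 1 has $\widehat r=r$ and*
$$
\max_{k\le r}\ell(\widehat u_k,u_k^*)\le C\big(R+s^{1/4}/q\big),
$$
*where $C$ depends only on $A$, $K$ and $F$. If $q(\sqrt s\log p+t)\ge n$, the right side is at most $2CR$.*

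The last requirement holds whenever $q\log p\ge n$, and also when $t=n/2$ and $q\geq 2$. The algorithm uses neither $s$ nor $F$.

For the lower bound, call a model *standard* if $r=1$, $|S_1|=s$, $\|u_1^*\|_2\le2$, $v_1^*=(1,\dots,1)^T$ and $\Sigma=I_q$. Such a model satisfies Conditions 1–3 with $U=2$ and all other constants equal to one.

**Theorem 3 (Lower bound).** *For each $\xi>1$ there are constants $c>0$ and $s_0$ such that the following hold for $s_0\le s\le n/2$, $q\ge1$ and $1\le t\le n$.*

*(a) For every $p\ge s^2$, there are a design and a finite family of standard models satisfying Condition 5 with $F=1/2$, such that every estimator $\widehat u$ obeys*
$$
\mathbb P\big\{\ell(\widehat u,u_1^*)\ge c\min(1,R)\big\}>e^{-t}
$$
*in at least one of the models.*

*(b) For $p=s$, there are a design with invertible $P$ and two standard models satisfying Condition 4 with $F=1/2$, for which the same conclusion holds with $R$ replaced by $s^{1/4}\sqrt{t/(nq)}$.*

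The zero estimator has loss at most $U$. Hence, in the range common to Theorems 2 and 3(a), and when $q(\sqrt s\log p+t)\ge n$, the minimax order over designs satisfying Condition 5 is $\min(1,R)$. At fixed confidence, $R$ has the familiar order $\sqrt{s\log p/(nq)}$ until $\log p\asymp n/\sqrt s$. It then stays at $s^{1/4}/\sqrt q$, however large $p$ is.

Taking $t=n/2$ in Theorems 2 and 3(b) settles (1) under its original assumptions. The best bound in terms of $(n,q,s)$ at that confidence has order $\min\{1,s^{1/4}/\sqrt q\}$.

Part (b) is a two-point argument. Part (a) needs more, since it holds at fixed confidence. In its design, one predictor is correlated with many others, and about $\sqrt s$ of those are active. The coefficient of that predictor cancels their combined effect in its direction, so estimating it amounts to estimating a sum of sparse coefficients. The use of mixtures for such sums follows Collier et al. (2017) and Cai and Guo (2017).

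Finally, Theorem 1 allows the factor in $s$ to be removed altogether under Condition 4, at a lower confidence.

**Corollary 1.** *In Theorem 2, assume also Condition 4 and $s\le\min\{n/\log n,\,q^2\}$, and take $t=\sqrt n$. Then $\max_k\ell(\widehat u_k,u_k^*)\le C'/\sqrt q$ with probability at least $1-e^{-\sqrt n}$, where $C'$ depends only on $A$, $K$ and $F$.*

## 4 Discussion

The absence of $\log p$ from (1) does not by itself permit arbitrary dimension, because the design condition already limits $p$. Under a condition that does permit it, dimension-free estimation is possible, and its worst-case cost in the sparsity is $s^{1/4}$.

Three points remain open. Our bounds need not match when $q(\sqrt s\log p+t)<n$, because of the term $s^{1/4}/q$. The constant $A$ depends on $\xi$ and on the constants in Conditions 1–3, and we have not studied its numerical calibration. The decomposition in Proposition 3 uses rotation invariance, so non-Gaussian noise would need another argument.

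---

# Supplementary Material

The two lemmas used below are given at the end.

## Proof of Theorem 1

Let $g\ne0$ be a null vector of $X$, scaled so that $\|g\|_1=s/2$. We find $h$ such that both $h+g$ and $h-g$ lie in $\mathcal G(\xi,S)$.

*Step 1. An auxiliary convex problem.* The average of $z^TP_{SS}z$ over $z\in\{-1,1\}^S$ is $s$, so we can fix a sign vector $z$ with $z^TP_{SS}z\le s$. Define
$$
\Phi(h)=\tfrac12h^TPh-z^Th_S+\sum_{j\notin S}\phi_j(h_j),\qquad \phi_j(x)=(|x|-|g_j|)_+ .
$$
The closed convex set $\{\Phi\le0\}$ contains zero. If it were unbounded, it would contain a ray $\{\tau d:\tau\ge0\}$ with $d\ne0$. Letting $\tau\to\infty$ gives $Pd=0$ and $\|d_{S^c}\|_1\le z^Td_S\le\|d_S\|_1$. Then $d\in\mathcal G(\xi,S)$ and $F_m(\xi,S)=0$, a contradiction. Hence $\Phi$ has a minimizer $h$.

The optimality conditions say that $(Ph)_S=z$ and that $\zeta_j=-(Ph)_j$ is a subgradient of $\phi_j$ at $h_j$ for $j\notin S$. Thus $\|Ph\|_\infty=1$. Since $\phi_j$ vanishes at $0$ and $\pm g_j$, the subgradient inequality gives
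$$
\zeta_jh_j\ge\phi_j(h_j)\ge|h_j|-|g_j|,\qquad \zeta_j(h_j\pm g_j)\ge\phi_j(h_j)\ge0. \tag{A.1}
$$

*Step 2. Membership in the cone.* Because $P(h\pm g)=Ph$, the second part of (A.1) is the sign restriction for $h\pm g$. Both vectors are nonzero, as $Ph\ne0$.

By the Cauchy–Schwarz inequality, $s=z^T(Ph)_S\le(z^TP_{SS}z)^{1/2}(h^TPh)^{1/2}$, so $h^TPh\ge s$. The first part of (A.1) now yields
$$
s\le h^TPh=z^Th_S-\sum_{j\notin S}\zeta_jh_j\le\|h_S\|_1-\|h_{S^c}\|_1+\|g\|_1 .
$$
It follows that $\|(h\pm g)_S\|_1-\|(h\pm g)_{S^c}\|_1\ge s-2\|g\|_1=0$. Therefore $h\pm g\in\mathcal G(\xi,S)$.

*Step 3. Conclusion.* The definition of $F_m$ gives $\|h\pm g\|_m\le s^{1/m}/F_m(\xi,S)$. By the triangle inequality, $\|g\|_m$ satisfies the same bound. Since $\|g\|_1=s/2$, this is (2). Applying (2) to the null vector in Lemma 2(a) gives (3). ∎

## Proof of Proposition 1

(a) For nonzero $h\in\mathcal H(\xi,S)$ we have $0\le h^TPh\le\|h_S\|_1-\|h_{S^c}\|_1/\xi$. So $h\in\mathcal G(\xi,S)$, and $F_m(\xi,S)\|h\|_m\le|S|^{1/m}$.

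(b) Let $\iota<1/\xi$ be the maximum in the hypothesis. The Schur complement $Q=P_{S^cS^c}-P_{S^cS}P_{SS}^{-1}P_{SS^c}$ is positive semidefinite, and
$$
Qh_{S^c}=(Ph)_{S^c}-P_{S^cS}P_{SS}^{-1}(Ph)_S .
$$
For $h\in\mathcal H(\xi,S)$ this gives $0\le h_{S^c}^TQh_{S^c}\le(\iota-1/\xi)\|h_{S^c}\|_1$, so $h_{S^c}=0$. Then $h_S=P_{SS}^{-1}(Ph)_S$ and $\|h\|_1\le|S|^{1/2}\|h\|_2\le|S|/\lambda_{\min}(P_{SS})$. ∎

## Proof of Proposition 2

Put $\widehat h=\widehat u-u$. Choose $b$ of unit norm in the dual of $\ell_m$ with $b^T\widehat h=\|\widehat h\|_m$. Then $\|b\|_\infty\le1$, so
$$
\eta=X^Te_1/n+\theta\omega b/2\qquad\text{satisfies}\qquad\|\eta\|_\infty\le\theta\omega .
$$
Since $\theta<1$, the function $\frac12h^TPh-\eta^Th+\omega\|u+h\|_1$ is coercive. Let $h$ be a minimizer. Then $Ph=\eta-\omega\zeta$, where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $u+h$. Hence
$$
\|Ph\|_\infty\le(1+\theta)\omega,\qquad h_j(Ph)_j\le-(1-\theta)\omega|h_j|\quad(j\notin S).
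$$
As $(1-\theta)/(1+\theta)=1/\xi$, the vector $h/\{(1+\theta)\omega\}$ lies in $\mathcal H(\xi,S)$. So $\|h\|_m\le2\omega|S|^{1/m}/H_m(\xi,S)$.

The Lasso solution satisfies $P\widehat h=X^T(e_1+e_2)/n-\omega\widehat\zeta$, where $\widehat\zeta$ is a subgradient at $u+\widehat h$. For $d=\widehat h-h$ we obtain
$$
Pd=X^Te_2/n-\theta\omega b/2-\omega(\widehat\zeta-\zeta).
$$
Subgradients are monotone, so $d^T(\widehat\zeta-\zeta)\ge0$. Taking the inner product with $d$ gives
$$
\frac{\theta\omega}2\,b^Td\le\frac{e_2^TXd-\|Xd\|_2^2}n\le\frac{\|e_2\|_2^2}{4n}.
$$
Finally $\|\widehat h\|_m=b^Th+b^Td\le\|h\|_m+b^Td$, which proves (4). ∎

## Proof of Proposition 3

Here $C$ denotes constants depending only on $d_\lambda,V,\gamma_l,\gamma_u$, and $N_0$ is taken large enough. Conditions 1 and 3 give $r\le V^2/d_\lambda$. We use a bounded number of events, each failing with probability at most $2e^{-t'}$. Taking $t'=t+C$ makes the total failure probability at most $e^{-t}$, and $t'\le Ct\le Cn$. Write $z_k=Z_k/\sqrt n$ and $\widehat z_k=\widehat Z_k/\sqrt n$.

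*Step 1. Bounds on the noise.* Let $W=EE^T-\operatorname{tr}(\Sigma)I_n$. For a fixed unit vector $a$ we have $E^Ta\sim N(0,\Sigma)$. By Lemma 2(b), $|a^TWa|\le2\gamma_u(\sqrt{qx}+x)$ with probability at least $1-2e^{-x}$.

Apply this with $x=t'+n\log9$ on a $1/4$-net of the sphere with at most $9^n$ points; $\|W\|_2$ is at most twice the maximum over the net. Apply it also to $(z_k\pm z_l)/\sqrt2$ with $x=t'$. For distinct $k,l\le r$ we get
$$
\|W\|_2\le C(\sqrt{nq}+n),\qquad|z_l^TWz_k|\le C(\sqrt{qt}+t).
$$
In particular, $\|E\|_2^2\le C(n+q)$. The entries of $Ev_k^*$ are independent centered normal variables with a common variance of at most $\gamma_uV^2q$. Lemma 2(b) and the normal tail bound give
$$
\|Ev_k^*\|_2\le C\sqrt{nq},\qquad|z_l^TEv_k^*|\le C\sqrt{qt},\qquad\gamma_lnq/2\le\|E\|_F^2\le2\gamma_unq .
$$
Now write
$$
\frac{YY^T-\operatorname{tr}(\Sigma)I_n}{nq}=\sum_{k\le r}\lambda_kz_kz_k^T+\Delta,\qquad
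\Delta=\sum_{k\le r}\frac{z_k(Ev_k^*)^T+Ev_k^*z_k^T}{q\sqrt n}+\frac W{nq}.
$$
The preceding bounds imply $\|\Delta\|_2\le C/\sqrt q$, and $|z_l^T\Delta z_k|\le C\sqrt{t/(nq)}$ for $l\ne k$.

*Step 2. Rank, noise level and total error.* The centered matrix has eigenvectors $\widehat z_k$ and eigenvalues $\mu_k=\widehat\lambda_k-\operatorname{tr}(\Sigma)/(nq)$. Weyl's inequality and Lemma 2(c) give, for $k\le r$,
$$
|\mu_k-\lambda_k|\le\|\Delta\|_2,\qquad\|\widehat z_k-z_k\|_2\le C/\sqrt q .
$$
Thus $d_\lambda/2\le\widehat\lambda_k\le2V^2$ for $k\le r$, whereas $\widehat\lambda_{r+1}\le\|E\|_2^2/(nq)\le C/\min(n,q)$. So $\widehat r=r$.

The quantity $nq\sum_{j>r}\widehat\lambda_j$ is the squared Frobenius distance from $Y$ to the matrices of rank at most $r$. It is at most $\|E\|_F^2$. It is at least the squared distance from $E$ to the matrices of rank at most $2r$, hence at least $\|E\|_F^2-2r\|E\|_2^2\ge\gamma_lnq/4$. This proves the bounds on $q\widehat\sigma_k^2$.

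*Step 3. Error inside the factor space.* Let $\Pi$ be the projection onto the span of $z_1,\dots,z_r$. For distinct $k,l\le r$, the eigenvector equation gives $(\mu_k-\lambda_l)z_l^T\widehat z_k=z_l^T\Delta\widehat z_k$. Since $|z_l^T\widehat z_k|\le\|\widehat z_k-z_k\|_2$, it follows that
$$
d_\lambda|z_l^T\widehat z_k|\le|z_l^T\Delta z_k|+2\|\Delta\|_2\|\widehat z_k-z_k\|_2 .
$$
Also $1-z_k^T\widehat z_k=\|\widehat z_k-z_k\|_2^2/2\le C/q$. Therefore
$$
\|\Pi\widehat z_k-z_k\|_2^2\le C\{t/(nq)+1/q^2\}. \tag{A.2}
$$

*Step 4. Error outside the factor space.* Let $w=(I-\Pi)\widehat z_k$. Since $Y$ has a density, almost surely the leading eigenvalues are simple, $w\ne0$ and $z_k^T\widehat z_k\ne0$. If an orthogonal matrix $O$ fixes $z_1,\dots,z_r$, then $OY$ and $Y$ have the same law. So $\vartheta=w/\|w\|_2$ is uniform on the unit sphere of the range of $I-\Pi$, a space of dimension $n-r\ge n/2$.

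Let $\mathcal A$ be the set of points $a$ on this sphere with $\|X^Ta\|_\infty/\sqrt n\le4\sqrt{(\log p)/n}$. Lemma 2(d), applied to $2p$ hemispheres, shows that $\mathcal A$ has measure at least $1-4p\cdot p^{-4}\ge1/2$. By Lemma 2(d) again, with probability at least $1-2e^{-t'}$ there is $a\in\mathcal A$ with $\|\vartheta-a\|_2\le2\sqrt{t'/n}$. Set
$$
e_1=\sqrt n\,\|w\|_2\,a,\qquad e_2=\sqrt n\,\{\Pi\widehat z_k-z_k+\|w\|_2(\vartheta-a)\}.
$$
The stated bounds follow from (A.2) and $\|w\|_2\le\|\widehat z_k-z_k\|_2\le C/\sqrt q$. ∎

## Proof of Theorem 2

Work on the event of Proposition 3 and fix $k\le r$. Changing the sign of $\widehat Z_k$ changes the sign of the Lasso solutions, so the sign convention does not affect the loss. Put $B=2\sqrt s/F$.

*Step 1. A bound for all penalties.* We claim that
$$
\|\widehat u_k(\omega)-u_k^*\|_2\le B\omega+D_k(\omega)\qquad\text{for all }\omega>0. \tag{A.3}
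$$
Apply Proposition 2 with $e_1=0$. Since $1/q\le K\widehat\sigma_k^2$, the second term of (4) is at most $K^2\widehat\sigma_k^2/(2\theta\omega)\le A\widehat\sigma_k^2/\omega$.

If $\omega\ge A\widehat\sigma_k\sqrt{(\log p)/n}$, we may also use the decomposition in Proposition 3, because
$$
\|X^Te_1\|_\infty/n\le K^{3/2}\widehat\sigma_k\sqrt{(\log p)/n}\le\theta\omega/2 .
$$
The second term of (4) is then at most $A\widehat\sigma_k^2(t/n+1/q)/\omega$. This proves (A.3).

*Step 2. Choice of the penalty.* Let
$$
\psi=\min\{1,\ (\sqrt s\log p+t)/n+1/q\}^{1/2},\qquad\omega^\circ=A\widehat\sigma_ks^{-1/4}\psi .
$$
Condition 5 excludes null vectors supported on any $S_k$, so $s\le n$. Thus $A\widehat\sigma_k/n\le\omega^\circ\le A\widehat\sigma_k$, and $\Omega_k$ contains a point $\omega\in[\omega^\circ,2\omega^\circ]$.

If $\psi<1$, then $\omega\ge A\widehat\sigma_k\sqrt{(\log p)/n}$ and $t/n+1/q\le\psi^2$. So $D_k(\omega)\le A\widehat\sigma_k^2\psi^2/\omega$, and this inequality is also true when $\psi=1$. Hence
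$$
B\omega+D_k(\omega)\le(4A/F+1)\,\widehat\sigma_ks^{1/4}\psi\le(4A/F+1)\sqrt K\,(R+s^{1/4}/q).
$$
Lemma 1 gives the first assertion. If $q(\sqrt s\log p+t)\ge n$, then $s^{1/4}/q\le R$, which gives the second. ∎

## Proof of Theorem 3

In a standard model with left vector $u$, the statistic $Yv_1^*/\sqrt q\sim N(\sqrt q\,Xu,I_n)$ is sufficient. We use the following reduction to testing. Suppose that two finite families $\mathcal U_+$ and $\mathcal U_-$ satisfy $\ell(u,u')\ge2\delta$ for all $u\in\mathcal U_+$ and $u'\in\mathcal U_-$. Let $\mathbb Q_\pm$ be the laws of the statistic under the uniform priors on them. No vector is at distance less than $\delta$ from both families, so every estimator satisfies
$$
\max_u\mathbb P_u\{\ell(\widehat u,u)\ge\delta\}\ge\{1-\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\}/2. \tag{A.4}
$$
Put $\alpha=1/(4\xi)$, $\beta=\sqrt{1-\alpha^2}$, $c_0=\alpha^2/24$ and $s_0=c_0^{-2}$. We describe a design by the unit columns of $X/\sqrt n$.

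*Step 1. Part (b).* Let $f_1,\dots,f_n$ be orthonormal, and let $2\gamma^2=s^{-1/2}$ with $\gamma>0$. Take the $s$ columns
$$
\sqrt{1-\gamma^2}\,f_1+\gamma f_2,\qquad\sqrt{1-\gamma^2}\,f_1-\gamma f_2,\qquad f_3,\dots,f_s .
$$
The leading $2\times2$ block of $P$ has smallest eigenvalue $s^{-1/2}$, and the rest of $P$ is the identity. So $\|h\|_2^2\le3s\|Ph\|_\infty^2$ for all $h$. Together with $\|h\|_1\le\sqrt s\|h\|_2$, this gives Condition 4 at the full support with $F=1/2$.

Let $\tau=\min\{1/2,\ (8\gamma)^{-1}\sqrt{t/(nq)}\}$ and $u^\pm=(\pm\tau,\mp\tau,\nu,\dots,\nu)^T$, where $\nu>0$ solves $4\gamma^2\tau^2+(s-2)\nu^2=1$. Then $\|Xu^\pm\|_2=\sqrt n$, $\|u^\pm\|_2\le2$ and $(s-2)\nu^2\ge1/2$. Both models are standard, and $\ell(u^+,u^-)\ge2\tau$.

The two means of the sufficient statistic are at distance $2a$, where $a=2\gamma\tau\sqrt{nq}\le\sqrt t/4$. For standard normal $G$, the right side of (A.4) is
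$$
\mathbb P(G>a)=\tfrac12e^{-a^2/2}\,\mathbb E\,e^{-a|G|}\ge\tfrac12\exp\{-a^2/2-a\sqrt{2/\pi}\}>e^{-t}.
$$
We used Jensen's inequality, $t\ge1$ and $\log2+1/32+1/5<1$. As $1/\gamma=\sqrt2\,s^{1/4}$, part (b) follows.

*Step 2. Part (a) when $t\ge\sqrt s\log p$.* Append $p-s$ copies of $f_n$ to the design of Step 1. By Proposition 1(b), the elements of $\mathcal H(\xi,S_1)$ are supported on the first $s$ coordinates, so Condition 5 holds with $F=1/2$. In this case $R\le\sqrt2\,s^{1/4}\sqrt{t/(nq)}$, and Step 1 proves the claim.

From now on let $t<\sqrt s\log p$, and put $L=\min\{\log p,\ n/\sqrt s\}$. Then $R\le\sqrt{2sL/(nq)}$. Also $L\ge2\log s\ge2$, because $p\ge s^2$ and $n\ge2s$. Define
$$
M=\lfloor c_0\sqrt s\rfloor,\quad N=\lceil e^{2L/3}\rceil,\quad d=\Big\lfloor\frac n{2M}\Big\rfloor,\quad
\tau=\min\Big\{\frac1{2M},\sqrt{\frac L{6nq}}\Big\},\quad a=\beta\tau\sqrt{nq}.
$$
These satisfy $1\le M\le c_0e^{L/4}$, $\ d\ge n/(4M)\ge6L/\alpha^2$ and $a^2\le L/6$.

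*Step 3. Nearly orthogonal vectors that hide a sign.* We find unit vectors $g_1,\dots,g_N\in\mathbb R^d$ such that the mixtures $Q_\pm=N^{-1}\sum_iN(\pm ag_i,I_d)$ satisfy
$$
|g_i^Tg_j|\le\alpha\quad(i\ne j),\qquad\operatorname{TV}(Q_+,Q_-)\le e^{-L/4}. \tag{A.5}
$$
Draw the $g_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $N^2e^{-d\alpha^2/2}\le4e^{-5L/3}<1/2$.

Let $\varphi_\pm$ be the densities of $Q_\pm$ with respect to $N(0,I_d)$. A Gaussian integral gives
$$
J:=\int(\varphi_+-\varphi_-)^2\,dN(0,I_d)=\frac4{N^2}\sum_{i,j}\sinh(a^2g_i^Tg_j).
$$
The terms with $i\ne j$ have mean zero by symmetry. So $\mathbb EJ=4\sinh(a^2)/N\le2e^{-L/2}$, and $J\le4e^{-L/2}$ with probability at least $1/2$. Since $\operatorname{TV}(Q_+,Q_-)\le\sqrt J/2$, some realization satisfies (A.5). Fix it.

*Step 4. The design and the models.* In $\mathbb R^n$, choose orthonormal vectors $f_*,f_0,f_1,\dots,f_{s-M-1}$, and $M$ copies of $\mathbb R^d$ orthogonal to them and to each other. This is possible because $s-M+1+Md\le n$. Let $g_i^{(l)}$ be the vector $g_i$ placed in copy $l$. Take the columns
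$$
f_0,f_1,\dots,f_{s-M-1},\qquad x_{l,i}=\alpha f_0+\beta g_i^{(l)}\quad(l\le M,\ i\le N).
$$
There are at most $s+MN\le\sqrt p+2c_0p\le p$ of them. Fill the remaining columns with copies of $f_*$.

For a sign $\varepsilon$ and indices $i_1,\dots,i_M\le N$, define a vector $u$ by giving

- coefficient $\varepsilon\tau$ to each column $x_{l,i_l}$;
- coefficient $-\varepsilon\alpha M\tau$ to $f_0$;
- coefficient $\nu$ to each of $f_1,\dots,f_{s-M-1}$;
- coefficient zero to all other columns.

Here $\nu>0$ solves $M\beta^2\tau^2+(s-M-1)\nu^2=1$, so that $(s-M-1)\nu^2\ge3/4$. Let $\mathcal U_\varepsilon$ be the family of these vectors. Then
$$
Xu/\sqrt n=\varepsilon\beta\tau\sum_{l\le M}g_{i_l}^{(l)}+\nu\sum_{j=1}^{s-M-1}f_j. \tag{A.6}
$$
Each $u$ has exactly $s$ nonzero entries, $\|Xu\|_2=\sqrt n$ and $\|u\|_2\le2$. So the models are standard.

*Step 5. Verifying Condition 5.* Let $S$ be the support of such a vector. The columns in $S$ span the same space as $f_0,\dots,f_{s-M-1}$ and the vectors $g_{i_l}^{(l)}$. For $i\ne i_l$, put $\rho=g_i^Tg_{i_l}$. The projection of $x_{l,i}$ onto this space is $\rho x_{l,i_l}+\alpha(1-\rho)f_0$. By (A.5), its coefficients have $\ell_1$ norm at most $3\alpha<1/\xi$. The projection of $f_*$ is zero. By Proposition 1(b), every $h\in\mathcal H(\xi,S)$ is supported on $S$.

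Let the index $0$ refer to $f_0$, and let $T$ index the columns $x_{l,i_l}$. For such $h$,
$$
(Ph)_0=h_0+\alpha\sum_{j\in T}h_j,\qquad(Ph)_j=\alpha(Ph)_0+\beta^2h_j\quad(j\in T),
$$
and $(Ph)_j=h_j$ on the rest of $S$. Since $\|Ph\|_\infty\le1$, we get $|h_j|\le1/(1-\alpha)\le4/3$ for $j\ne0$, and $|h_0|\le1+M/3\le\sqrt s$. Thus $\|h\|_2^2\le3s$, and $H_1(\xi,S)\ge H_2(\xi,S)\ge1/2$.

*Step 6. Conclusion.* Let $u\in\mathcal U_+$ and $u'\in\mathcal U_-$. The coefficient of $f_0$ gives $\|u-u'\|_2\ge2\alpha M\tau$. The coefficients equal to $\nu$ give $\|u+u'\|_2\ge\sqrt3\ge2\alpha M\tau$. So (A.4) applies with $\delta=\alpha M\tau$.

By (A.6), $\mathbb Q_\pm$ is the product of $M$ copies of $Q_\pm$ and a law that does not depend on the sign. Hence $\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le Me^{-L/4}\le c_0$, and the right side of (A.4) exceeds $e^{-1}\ge e^{-t}$. Finally $M\ge c_0\sqrt s/2$, so
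$$
\delta\ge\alpha\min\Big\{\frac12,\ \frac{c_0}2\sqrt{\frac{sL}{6nq}}\Big\}\ge c\min(1,R).
$$
∎

## Proof of Corollary 1

Since $s\le q^2$, we have $s^{1/4}/q\le q^{-1/2}$. It remains to bound $R$. If $p\le n$, then $s\log p\le n$. If $p>n$, then (3) with $m=2$ shows that either $s\le C$ or
$$
s\log p\le s\log(ep/n)+s\log n\le Cn,
$$
where $C$ depends only on $F$. When $s\le C$, we use $R\le s^{1/4}/\sqrt q$. In the other cases, $qR^2\le(s\log p+\sqrt{sn})/n$ is bounded. Theorem 2 completes the proof. ∎

## Lemmas and their proofs

**Lemma 1.** *Let $\Omega$ be a finite geometric grid with ratio two, let $B>0$, and let $D$ be positive and nonincreasing on $(0,\infty)$. Suppose that $\|\widehat u(\omega)-u\|_2\le B\omega+D(\omega)$ on $\Omega$. If $\widehat\omega$ is selected as in Algorithm 1, then*
$$
\|\widehat u(\widehat\omega)-u\|_2\le6\min_{\omega\in\Omega}\{B\omega+D(\omega)\}.
$$

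*Proof.* Let $\omega^*$ be the largest grid point with $B\omega^*\le D(\omega^*/2)$, or the smallest grid point if there is none. For every smaller grid point $\omega'$ we have $B\omega^*\le D(\omega')$, so $\|\widehat u(\omega^*)-\widehat u(\omega')\|_2\le4D(\omega')$. Hence $\widehat\omega\ge\omega^*$, and
$$
\|\widehat u(\widehat\omega)-u\|_2\le B\omega^*+5D(\omega^*).
$$
We compare the right side with each grid point $\omega$. If $\omega<\omega^*$, it is at most $6D(\omega)$. If $\omega=\omega^*$, the claim is immediate. If $\omega>\omega^*$, then $2\omega^*\in\Omega$, so $D(\omega^*)<2B\omega^*$ by maximality. The right side is then at most $11B\omega^*\le6B\omega$. ∎

**Lemma 2.** *The following published results are used above.*

*(a) (Foucart et al., 2010, Proposition 2.1.) For $1<m\le\infty$ there is $c_m>0$ such that every $n\times p$ matrix with $p>n$ has a null vector $g\ne0$ with*
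$$
\|g\|_m\ge c_m\min\{1,\ \log(ep/n)/n\}^{1-1/m}\|g\|_1 .
$$

*(b) (Laurent and Massart, 2000, Lemma 1.) Let $G_i$ be independent standard normal variables, $a_i\ge0$ and $x>0$. With probability at least $1-2e^{-x}$,*
$$
\Big|\sum_ia_i(G_i^2-1)\Big|\le2\|a\|_2\sqrt x+2\|a\|_\infty x .
$$

*(c) (Yu et al., 2015, Corollary 1.) Let $z$ and $\widehat z$ be the $k$th unit eigenvectors of symmetric matrices $\Gamma$ and $\Gamma+\Delta$, with $z^T\widehat z\ge0$. If the $k$th eigenvalue of $\Gamma$ is at distance at least $\delta>0$ from the other eigenvalues, then $\|\widehat z-z\|_2\le2^{3/2}\|\Delta\|_2/\delta$.*

*(d) (Matoušek, 2002, Theorem 14.1.1.) Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^d$, and let $\mathcal A$ be a subset of measure at least $1/2$. Then $\mathbb P\{\operatorname{dist}(\vartheta,\mathcal A)>x\}\le2e^{-dx^2/2}$ for all $x>0$.*
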